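\documentclass[final,onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amsfonts}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\dist}{\mathop{\bf dist}}
\newcommand{\res}{\mathop{\bf res}}

\title{A doubly exponential worst-case gap between successive differences and
the homogeneous embedding in Douglas-Rachford infeasibility detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained, in the worst case, by detecting
infeasibility with a homogeneous embedding instead of with differences of
successive iterates. We study Douglas-Rachford splitting, with unit step size,
no relaxation, and zero initial point, on monotone linear complementarity
problems with data of norm at most one and infeasibility margin at least
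$\gamma \leq 1/2$. For small $\epsilon$, the worst-case number of iterations
until a projected difference certifies infeasibility to tolerance $\epsilon$ is
$\exp(\exp(\Theta((\gamma\epsilon)^{-2})))$. The upper bound holds for every
closed convex cone and depends on neither the dimension nor any further
condition number. The lower bound is attained, in exact arithmetic, by explicit
linear programs. On these programs, with $\gamma = 1/2$, O'Donoghue's splitting
method for the homogeneous embedding meets the same $\ell_\infty$ tolerance in
a number of iterations bounded by an absolute constant. We also show that the
loss comes from taking differences: the diverging iterate itself is a
certificate within $\lceil 16/(\gamma\epsilon)^2 \rceil$ iterations.
\end{abstract}

\section{Introduction}
A certificate of infeasibility for a linear complementarity problem (LCP) is a
vector which proves that the problem has no solution. Solvers based on
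Douglas-Rachford (DR) splitting look for one in two ways. SCS \cite{scs, od}
applies the splitting to a homogeneous embedding \cite{ay}, whose solutions
include the certificates. OSQP \cite{osqp} and COSMO \cite{cosmo} apply it to the
original problem, let the iterates diverge, and test the difference of two
successive iterates \cite{bgsb}. In this paper we ask how far apart the
iteration counts of the two approaches can be.

The question comes from O'Donoghue \cite{od}, who extended SCS to monotone LCPs.
A main argument there for the embedding is that its fixed-point residual has a
guaranteed rate, while successive differences have none. On random problems the
embedding used fewer iterations by a factor with geometric mean $49$ on
infeasible instances and $299$ on unbounded ones \cite[\S 7.1]{od}. Embeddings
have since been developed for other formulations and other first-order methods
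\cite{banjac, hpdlp}. To our knowledge it has remained open whether the advantage
can be superpolynomial in the inverse tolerance, and whether it has any limit.

What is known about differences concerns their limit. The differences of a
firmly nonexpansive iteration converge to the infimal displacement vector
\cite{pazy, bbr}, which yields certificates for quadratic cone programs
\cite{bgsb}. Liu, Ryu, and Yin \cite{lry} bound the error after $k$ steps by a
term of order $k^{-1/2}$ plus an arbitrarily small constant. Applegate, D\'iaz,
Lu, and Lubin \cite{adll} obtain order $k^{-1}$ for normalized iterates, as well
as eventual linear convergence of the differences of the primal-dual hybrid
gradient method on nondegenerate linear programs (LPs). Park and Ryu \cite{pr}
give accelerated rates for approximating the displacement vector, with matching
lower bounds. The sublinear rates in these works involve the distance to a point
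at which the displacement vector is attained, or nearly attained. That distance
is not controlled by the norm of the data or by how infeasible the problem is.
Moreover, a solver does not wait for the limit, since it stops at the first
approximate certificate that it sees. We study this stopping time.

Let $K(\gamma,\epsilon)$ be the worst-case stopping time of the difference test
at tolerance $\epsilon$, over all monotone LCPs with data of norm at most one
and infeasibility margin at least $\gamma$. These terms are defined in
\S\ref{s-prelims}. Our main result is that
\begin{equation}
\label{e-main}
\frac{1}{(4\cdot 10^4\, \gamma\epsilon)^2}
\ \leq\ \log_2\log_2 K(\gamma,\epsilon)
\ \leq\ \frac{1100}{(\gamma\epsilon)^2}
\end{equation}
whenever $\gamma \leq 1/2$, $\epsilon \leq 1$, and
$\gamma\epsilon \leq 1/(4\cdot 10^4)$. For a fixed margin, the best of the first
$k$ differences therefore has a worst-case residual of exact order
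$1/\sqrt{\log\log k}$.

The lower bound (Theorem~\ref{t-lower}) uses small LPs. One of them has $75$
variables, $100$ constraints, and margin at least $1/2$, and at tolerance
$2\cdot 10^{-5}$ the test fails in each of the first $2^{128}$ iterations. On the
family with margin at least $1/2$, the algorithm of \cite{od} meets the
corresponding $\ell_\infty$ tolerance within a number of iterations that does not
grow along the family (Theorem~\ref{t-embed}). So the advantage observed in
\cite{od} can be doubly exponential in $\epsilon^{-2}$. The upper bound
(Theorem~\ref{t-upper}) shows that it cannot be larger. It appears to be the
first bound for the difference test that depends only on the margin and the
tolerance.

The two exponentials have a simple origin. A rotation through an angle of about
$1/N$ per step starts to spoil the differences after about $N$ steps, and DR
splitting needs about $N^2$ steps to damp it. Data of unit norm can excite about
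$\epsilon^{-2}$ rotations with amplitude $\epsilon$, and we can arrange for each
to take over when the previous one dies out. This squares the iteration count
about $\epsilon^{-2}$ times. That DR splitting acts as a damped rotation on a
pair of lines is well known \cite{bbnpw}, and direct sums of slow rotations give
the lower bounds of Davis and Yin \cite{dy}. The additional difficulty here is to
make the test fail at \emph{every} iteration, from a zero initial point, by an
amount that does not shrink with the angle. The upper bound uses the energy
pigeonhole argument familiar from quantitative ergodic theory \cite{agt}.

\paragraph{Scope}
Our results concern the two iterations stated in \cite[\S 5]{od}, in exact
arithmetic. They do not cover the relaxation, adaptive rescaling, or acceleration
that solvers add. The hard LPs have real coefficients, some of them doubly
exponentially small, so \eqref{e-main} is not a statement about bit length. We
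have not optimized the constants, and the one we obtain for the embedding is
very large.

\section{Preliminaries}
\label{s-prelims}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The
facts about monotone operators that we use without proof are in \cite{bc}.

\subsection{Certificates of infeasibility}
Let $\Cc \subseteq \reals^d$ be a nonempty closed convex cone with dual cone
$\Cc^*$, let $q \in \reals^d$, and let $M \in \reals^{d\times d}$ be monotone,
meaning that $S = (M + M^\top)/2 \succeq 0$. The problem LCP$(M,q,\Cc)$ asks for a
$z$ with $\Cc \ni z \perp (Mz+q) \in \Cc^*$. By \cite[\S 4.2]{od} it is strongly
infeasible exactly when there are $\lambda^\star$ and $\gamma > 0$ such that
\begin{equation}
\label{e-margin}
\lambda^\star \in \Cc, \quad M\lambda^\star \in \Cc^*, \quad
S\lambda^\star = 0, \quad \|\lambda^\star\| = 1, \quad
q^\top \lambda^\star \leq -\gamma.
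\end{equation}
We then say that the problem has \emph{margin at least} $\gamma$. We call it
\emph{normalized} if $\|M\| \leq 1$ and $\|q\| \leq 1$, in which case
$\gamma \leq 1$. Define
\[
\res(\lambda) = \max\{\dist(M\lambda, \Cc^*),\ \|S\lambda\|\}.
\]
This function is positively homogeneous, and it is $1$-Lipschitz for a normalized
problem. A vector $\lambda$ is an \emph{$\epsilon$-certificate} if
\[
\lambda \in \Cc, \qquad q^\top\lambda < 0, \qquad
\res(\lambda) \leq -\epsilon\, q^\top \lambda.
\]
It is an \emph{$\ell_\infty$ $\epsilon$-certificate} if this holds with the
distance and the norm in $\res$ measured in $\ell_\infty$, which is a weaker
requirement. We prove the upper bound in \eqref{e-main} for the first notion and
the lower bound for the second, so \eqref{e-main} holds for both.

The quadratic cone program of minimizing $(1/2)x^\top Px + c^\top x$ subject to
$Ax + s = b$, $s \in \Kc$, corresponds to
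\begin{equation}
\label{e-qcp}
z = \begin{bmatrix} x \\ y\end{bmatrix}, \quad
M = \begin{bmatrix} P & A^\top \\ -A & 0\end{bmatrix}, \quad
q = \begin{bmatrix} c \\ b\end{bmatrix}, \quad
\Cc = \reals^n \times \Kc^*.
\end{equation}
All our examples have $P = 0$ and $c = 0$. For these, the $y$ part of an
$\ell_\infty$ $\epsilon$-certificate satisfies $y \in \Kc^*$, $b^\top y < 0$, and
$\|A^\top y\|_\infty \leq -\epsilon\, b^\top y$, which is the form of the
infeasibility test in \cite[\S 7.2]{od}. The test for dual infeasibility needs
$c^\top x < 0$, so it never applies to them.

\subsection{Douglas-Rachford splitting}
Let $J = (I+M)^{-1}$. Since $M$ is monotone, $J$, $I-J$, and $2J-I$ have norm at
most one. DR splitting applied directly to the LCP, from $w^0 = 0$, is
\begin{equation}
\label{e-dr}
\begin{split}
\tilde u^{k+1} &= J(w^k - q)\\
u^{k+1} &= \Pi_\Cc(2\tilde u^{k+1} - w^k)\\
w^{k+1} &= w^k + u^{k+1} - \tilde u^{k+1},
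\end{split}
\end{equation}
where $\Pi_\Cc$ is the Euclidean projection. With $u^0 = 0$, the
\emph{difference test} examines
\[
\lambda^k = \Pi_\Cc(u^k - u^{k-1}), \qquad k = 1, 2, \ldots,
\]
and stops at the first $k$ for which $\lambda^k$ is an $\epsilon$-certificate.
We define $K(\gamma,\epsilon)$ as the supremum of this $k$ over all normalized
monotone LCPs, of any dimension, with margin at least $\gamma$.

One step of \eqref{e-dr} is $w^{k+1} = \Tc_q(w^k)$, where
\[
\Tc_q(w) = \tfrac12 w + \tfrac12 (2\Pi_\Cc - I)\big((2J-I)w - 2Jq\big).
\]
This map is firmly nonexpansive, that is,
\begin{equation}
\label{e-firm}
\|\Tc_q(w) - \Tc_q(w')\|^2 + \|(\Tc_q(w) - w) - (\Tc_q(w') - w')\|^2
\leq \|w - w'\|^2.
\end{equation}
Since $2\Pi_\Cc - I$ is nonexpansive and fixes the origin, we also have
\begin{equation}
\label{e-lip}
\Tc_0(0) = 0, \qquad \|\Tc_q(w) - \Tc_0(w)\| \leq \|q\|.
\end{equation}
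We denote the steps by $g^k = w^{k+1} - w^k = u^{k+1} - \tilde u^{k+1}$ and their
lengths by $\delta_k = \|g^k\|$. The lengths are nonincreasing and
$\delta_0 \leq \|q\|$. The map from $w^k$ to $u^{k+1}$ is nonexpansive and
$u^1 = \Pi_\Cc(-2Jq)$, so
\begin{equation}
\label{e-size}
\|\lambda^k\| \leq \|u^k - u^{k-1}\| \leq 2\|q\|, \qquad k \geq 1.
\end{equation}

By the Moreau decomposition, $v^{k+1} = u^{k+1} + w^k - 2\tilde u^{k+1}$ lies in
$\Cc^*$ and is orthogonal to $u^{k+1}$. Substituting
$w^k - \tilde u^{k+1} = M\tilde u^{k+1} + q$ gives
\begin{equation}
\label{e-v}
v^{k+1} = M\tilde u^{k+1} + q + g^k = Mu^{k+1} + q + (I-M)g^k \in \Cc^*.
\end{equation}
This identity concerns a single step, so it holds for any $w^k$ and any $q$.

\subsection{The homogeneous embedding}
The algorithm of \cite[\S 5.2]{od} maintains a pair $(\mu^k,\eta^k)$, which we
initialize at $(0,1)$ as suggested in \cite[\S 5.3]{od}. In each iteration it
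computes a scalar $\tilde\tau^{k+1} \geq 0$ as the nonnegative root of a
quadratic, sets
\begin{equation}
\label{e-embed}
\begin{split}
\tilde z^{k+1} &= J(\mu^k - \tilde\tau^{k+1} q)\\
z^{k+1} &= \Pi_\Cc(2\tilde z^{k+1} - \mu^k)\\
\mu^{k+1} &= \mu^k + z^{k+1} - \tilde z^{k+1},
\end{split}
\end{equation}
and updates $\eta^k$. Its candidate certificate is $z^k$. Thus \eqref{e-embed} is
a step of \eqref{e-dr} with $q$ replaced by $\tilde\tau^{k+1}q$. We need only two
further facts,
\begin{equation}
\label{e-facts}
\tilde\tau^1 = 1/(1 + \|Jq\|^2), \qquad \|\mu^k\| \leq 1 \quad \mbox{for all } k.
\end{equation}
The first is the root formula of \cite[\S 5.1]{od} at $(\mu^0,\eta^0) = (0,1)$.
The second holds because the update of $(\mu^k,\eta^k)$ is nonexpansive and fixes
the origin \cite[\S 5.3]{od}.

\section{A lower bound for successive differences}
\label{s-lower}
Our hard problem is a direct sum of one plainly infeasible block and many
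feasible ones. Each feasible block comes from an equation written as two
inequalities with different weights. The weights determine when the block begins
to oscillate, which lets us prescribe the phase of the oscillation even though
$w^0 = 0$.

\subsection{An equation written as two inequalities}
Fix $a > 0$, an integer $N \geq 4$, and $\ell \in \{2,3,4,5\}$. Set
\[
\theta = \frac{\pi}{2N}, \quad \phi = \frac{\theta}{\ell}, \quad k_0 = \ell N,
\quad \nu = \frac{\cos\phi}{\cos\theta}, \quad \alpha = \sqrt{\nu^2 - 1}, \quad
\beta = \frac{\sin\phi}{\cos\theta}, \quad \omega = \tan\theta.
\]
Then $k_0\phi = \pi/2$, $\beta/\nu = \tan\phi$, and
$\alpha^2 + \beta^2 = \omega^2$. The ratio
$\chi = \beta/\omega = \sin\phi/\sin\theta$ satisfies
\begin{equation}
\label{e-chi}
1/5 \leq \chi \leq 1/\sqrt2,
\end{equation}
because $\sin\theta \leq \ell\sin\phi$ and $\chi \leq 1/(2\cos(\theta/2))$. Let
$R = a/\omega$ and consider the system $\hat A x \leq \hat b$ in one variable,
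where
\[
\hat A = \begin{bmatrix} -\beta \\ \alpha \end{bmatrix}, \qquad \hat b = R\hat A.
\]
Its only solution is $x = R$, and $\|\hat b\| = a$. We run \eqref{e-dr} on the
LCP \eqref{e-qcp} with these data and $\Kc = \reals_+^2$. Let
$y^k = (y_1^k, y_2^k)$ be the $y$ part of $u^k$, and let
$D^k = y_1^k - y_1^{k-1}$.

\begin{lemma}
\label{l-orbit}
The projection in \eqref{e-dr} never changes the coordinate $y_1$, and
$y_2^k = 0$ for $k < k_0$. Moreover,
\begin{align}
D^k &\geq \frac{\chi a}{\nu^2}\,(\cos\phi)^{k-1}\cos((k+1)\phi),
&& 1 \leq k \leq k_0, \label{e-early}\\
D^k &= -\frac{\chi^2 a}{\nu^3}\,(\cos\phi)^{k_0}(\cos\theta)^{k-k_0-1}
\sin((k+1-k_0)\theta), && k > k_0. \label{e-late}
\end{align}
\end{lemma}
\begin{proof}
Write $w^k = (w_x^k, w_y^k)$ with $w_y^k = (w_1^k, w_2^k)$. Since $x$ is free,
the $x$ parts of $w^k$ and $\tilde u^k$ agree for $k \geq 1$, and we denote their
common value by $R + \xi^k$. Eliminating the $y$ part of $\tilde u^{k+1}$, which
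equals $w_y^k + \hat A\xi^{k+1}$, turns \eqref{e-dr} into
\begin{equation}
\label{e-scalar}
\begin{split}
(1+\omega^2)\,\xi^{k+1} &= w_x^k - R - \hat A^\top w_y^k\\
y^{k+1} &= (w_y^k + 2\hat A\xi^{k+1})_+\\
w_y^{k+1} &= y^{k+1} - \hat A\xi^{k+1}.
\end{split}
\end{equation}

\emph{First phase.} Define $\xi^0 = -R/\nu^2$. We show by induction that
\begin{equation}
\label{e-phase1}
\xi^k = -\frac{R}{\nu^2}(\cos\phi)^k\cos k\phi, \qquad
w_1^k = \frac{R}{\nu}(\cos\phi)^k\sin k\phi, \qquad 0 \leq k \leq k_0,
\end{equation}
and that $w_2^k = -\alpha\xi^k$ for $1 \leq k < k_0$. Suppose this holds at some
$k < k_0$. The right-hand side of the first line of \eqref{e-scalar} is then
$\nu^2\xi^k + \beta w_1^k$, also when $k = 0$. Since
$1+\omega^2 = \nu^2/\cos^2\phi$,
\[
\nu\xi^{k+1} = \cos^2\phi\,(\nu\xi^k + w_1^k\tan\phi)
= -\frac{R}{\nu}(\cos\phi)^{k+1}\cos((k+1)\phi) \leq 0.
\]
It follows that $w_1^k - 2\beta\xi^{k+1} \geq 0$, so the projection leaves the
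first coordinate alone and
\[
w_1^{k+1} = w_1^k - \beta\xi^{k+1}
= \frac{R}{\nu}(\cos\phi)^k\big(\sin k\phi + \sin\phi\cos((k+1)\phi)\big).
\]
The bracket equals $\cos\phi\sin((k+1)\phi)$, as required. Before projection,
the second coordinate is $2\alpha\xi^1 \leq 0$ if $k = 0$, and it is
\[
\alpha(2\xi^{k+1} - \xi^k)
= -\frac{\alpha R}{\nu^2}(\cos\phi)^k\cos((k+2)\phi) \leq 0
\]
if $1 \leq k \leq k_0 - 2$. In both cases $y_2^{k+1} = 0$ and
$w_2^{k+1} = -\alpha\xi^{k+1}$, which completes the induction.

\emph{Second phase.} Since $\xi^{k_0} = 0$ and $w_y^{k_0-1} \geq 0$, the step
$k = k_0 - 1$ of \eqref{e-scalar} gives $w_y^{k_0} = w_y^{k_0-1} \geq 0$ and
$\hat A^\top w_y^{k_0} = \xi^{k_0-1}$. Put
\[
Y = w_1^{k_0} = (R/\nu)(\cos\phi)^{k_0}, \qquad G = \chi Y/\nu^2.
\]
By \eqref{e-phase1}, $\xi^{k_0-1} = -(Y/\nu)\tan\phi = -\omega G$. We claim that
for all $j \geq 0$
\begin{equation}
\label{e-phase2}
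\xi^{k_0+j} = G(\cos\theta)^j\sin j\theta, \qquad
w_y^{k_0+j} = w_y^{k_0}
+ \frac{G}{\omega}\big(1 - (\cos\theta)^j\cos j\theta\big)\hat A.
\end{equation}
This is true for $j = 0$. If it holds at $j$, then
$\hat A^\top w_y^{k_0+j} = -\omega G(\cos\theta)^j\cos j\theta$, and so
\[
\xi^{k_0+j+1} = G(\cos\theta)^{j+2}(\sin j\theta + \tan\theta\cos j\theta)
= G(\cos\theta)^{j+1}\sin((j+1)\theta).
\]
The vector to be projected is
\[
w_y^{k_0+j} + 2\hat A\xi^{k_0+j+1}
= w_y^{k_0} + \frac{G}{\omega}\big(1 - (\cos\theta)^j\cos((j+2)\theta)\big)\hat A.
\]
The factor in brackets lies in $[0,2]$. Hence the second coordinate is
nonnegative, and the first is at least
$Y - 2\chi G = Y(1 - 2\chi^2/\nu^2) \geq 0$ by \eqref{e-chi}. The projection
therefore does nothing, so
$w_y^{k_0+j+1} = w_y^{k_0+j} + \hat A\xi^{k_0+j+1}$. This gives \eqref{e-phase2}
at $j+1$, because
$\cos j\theta - \sin\theta\sin((j+1)\theta) = \cos\theta\cos((j+1)\theta)$.

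\emph{Differences.} In both phases $w_1^k = w_1^{k-1} - \beta\xi^k$ and
$y_1^k = w_1^k - \beta\xi^k$. Thus $D^k = -\beta(2\xi^k - \xi^{k-1})$ for
$k \geq 2$, while $D^1 = -2\beta\xi^1 \geq -\beta(2\xi^1 - \xi^0)$. Substituting
\eqref{e-phase1} and \eqref{e-phase2}, and using $\beta R = \chi a$, yields
\eqref{e-early} and \eqref{e-late}.
\end{proof}

For a fixed $N$, the four values of $\ell$ produce oscillations with the same
frequency and with phases a quarter of a turn apart. Once the oscillations have
begun, one of the four multipliers is therefore always decreasing.

\begin{lemma}
\label{l-cover}
If $5N/2 \leq k+1 \leq 5N^2/2$, then $D^k \leq -a/1850$ for some
$\ell \in \{2,3,4,5\}$. If $N = 4$, $\ell = 5$, and $1 \leq k \leq 8$, then
$\beta D^k \geq a/143$.
\end{lemma}
\begin{proof}
Since $\theta \leq \pi/8$ and $\phi \leq \pi/16$, we have $\nu < 1.09$ and
\[
(\cos\phi)^{k_0} \geq 1 - k_0\phi^2/2 = 1 - \pi\phi/4 > 0.84.
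\]
Convexity of the tangent gives $\omega \leq (4/N)\tan(\pi/8) < 5/(3N)$. So for
$0 \leq j \leq 5N^2/2$,
\[
(\cos\theta)^j = (1+\omega^2)^{-j/2} \geq e^{-j\omega^2/2} \geq e^{-125/36} > 1/33.
\]
Write $k+1 = N(i+s)$ with an integer $i \geq 2$ and $s \in [1/2, 3/2)$, and choose
$\ell \in \{2,3,4,5\}$ congruent to $i$ modulo $4$. Then $\ell \leq i$, so
$k+1-k_0 \geq N/2 \geq 2$ and \eqref{e-late} applies. The angle
$(k+1-k_0)\theta$ equals $s\pi/2$ modulo $2\pi$, so its sine is at least
$1/\sqrt2$. Therefore
\[
-D^k \geq \frac{0.84\,a}{25\cdot 1.09^3\cdot 33\sqrt2} \geq \frac{a}{1850}.
\]
In the second claim $\phi = \pi/40$ and $(k+1)\phi < \pi/4$. Then \eqref{e-early}
gives $D^k \geq 0.84\,a/(5\cdot 1.09^2\sqrt2) \geq a/11$, and
$\beta \geq \sin(\pi/40) \geq 1/13$.
\end{proof}

\subsection{Surviving the projection}
A negative $D^k$ puts the difference outside the cone, but projecting the
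difference would remove this defect. To prevent that, we tie $y_1$ to a copy of
itself that has no sign constraint. Let $E$ be the diagonal matrix with entries
$\sqrt{1-\beta^2}$ and $\sqrt{1-\alpha^2}$. We define \emph{block $(N,\ell)$},
which has three variables and four constraints, by
\begin{equation}
\label{e-block}
A = \frac{1}{\sqrt2}\begin{bmatrix} \hat A & E \\ \hat A & -E\end{bmatrix},
\qquad
b = \frac{1}{\sqrt2}\begin{bmatrix} \hat b \\ \hat b\end{bmatrix}, \qquad
\Kc = \reals_+\times\reals_+\times\{0\}\times\reals_+.
\end{equation}
The matrix $A^\top A$ is diagonal with entries $\omega^2$, $1-\beta^2$, and
$1-\alpha^2$. Hence $\|A\| \leq 1$, and $\|b\| = a$.

Let $(\hat M,\hat q,\hat\Cc)$ and $(M,q,\Cc)$ be the LCP data of the system
$\hat Ax \leq \hat b$ and of the block, respectively. The isometry
$U(x,y) = (x,0,0,y/\sqrt2,y/\sqrt2)$ satisfies $MU = U\hat M$ and $q = U\hat q$.
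It also satisfies $\Pi_\Cc U(x,y) = U\Pi_{\hat\Cc}(x,y)$ whenever $y_1 \geq 0$.
By the first claim of Lemma~\ref{l-orbit} and induction, the iterates
\eqref{e-dr} for the block are the images under $U$ of the iterates computed
above.

If $D^k < 0$, the first entry of the $y$ part of $\lambda^k$ is $0$ and the third
is $D^k/\sqrt2$. Multiplying this $y$ part by $A^\top$ gives a vector whose
second entry is
\begin{equation}
\label{e-violation}
\tfrac12\sqrt{1-\beta^2}\,|D^k| \geq 0.475\,|D^k|,
\end{equation}
where we used $\beta^2 \leq \omega^2/2 < 0.09$.

\subsection{Final problem}
The \emph{core} is the block of the form \eqref{e-block} with $\hat A = 0$,
$E = I$, and $b = -(1,1,1,1)/4$. For an integer $L \geq 1$ set
\[
a = \frac{1}{8\sqrt L}, \qquad N_j = 2^{2^j}, \qquad
\epsilon_L = \frac{1}{2\cdot 10^4\sqrt L}.
\]
Let LP$_L$ be the direct sum of the core and the $4L$ blocks $(N_j,\ell)$ with
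$1 \leq j \leq L$ and $2 \leq \ell \leq 5$, with zero objective. It has $12L+3$
variables and $16L+4$ constraints. It is normalized, since $\|M\| \leq 1$ and
$\|q\|^2 = 1/4 + 4La^2 = 5/16$. Let $\lambda^\star$ equal $1/2$ in the four $y$
coordinates of the core and zero elsewhere. Then $\lambda^\star \in \Cc$,
$\|\lambda^\star\| = 1$, $M\lambda^\star = 0$, and the core part of $q$ is
$-\lambda^\star/2$. So LP$_L$ has margin at least $1/2$.

\begin{theorem}
\label{t-lower}
Apply \eqref{e-dr} to LP$_L$. For every $1 \leq k \leq 2^{2^{L+1}}$, the $y$ part
of $\lambda^k$ satisfies
\[
\|A^\top y\|_\infty > \epsilon_L \max\{|b^\top y|,\ \|y\|_\infty\}.
\]
In particular, $\lambda^k$ is not an $\ell_\infty$ $\epsilon_L$-certificate.
Consequently, if $\gamma \leq 1/2$ and $\gamma\epsilon \leq 1/(4\cdot 10^4)$, then
$\log_2\log_2 K(\gamma,\epsilon) \geq (4\cdot 10^4\,\gamma\epsilon)^{-2}$.
\end{theorem}
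\begin{proof}
The iteration acts on each block separately. By \eqref{e-size},
$|b^\top y| \leq 2\|q\|^2 = 5/8$. The core part of $u^k$ is
$(k+1)\lambda^\star/2$ for $k \geq 1$, so the core entries of $y$ are at most
$1/2$. By \eqref{e-size} applied to a single block, the other entries have
modulus at most $2a \leq 1/4$. Since $(5/8)\epsilon_L = a/4000$, it suffices to
show that $\|A^\top y\|_\infty > a/4000$.

Let $k \leq 8$. By Lemma~\ref{l-orbit}, the part of $y$ in block $(4,5)$ is
$(D^k,0,D^k,0)/\sqrt2$. So $A^\top y$ has the entry $-\beta D^k$, whose modulus is
at least $a/143$ by Lemma~\ref{l-cover}.

Let $9 \leq k \leq N_{L+1}$. Since $N_1 = 4$ and $N_{j+1} = N_j^2$, there is a
$j \leq L$ with $5N_j/2 \leq k+1 \leq 5N_j^2/2$. By Lemma~\ref{l-cover} and
\eqref{e-violation}, one of the blocks $(N_j,\ell)$ contributes to $A^\top y$ an
entry of size at least $0.475\,a/1850 > a/4000$.

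For the last claim, take $L = \lfloor (4\cdot 10^4\,\gamma\epsilon)^{-2}\rfloor$
and multiply $q$ by $2\gamma$. The problem remains normalized and has margin at
least $\gamma$. All iterates are multiplied by $2\gamma$, so the test fails for
$k \leq 2^{2^{L+1}}$ at every tolerance up to $\epsilon_L/(2\gamma)$. Our choice
of $L$ gives $\epsilon \leq \epsilon_L/(2\gamma)$ and
$L + 1 \geq (4\cdot 10^4\,\gamma\epsilon)^{-2}$.
\end{proof}

The example in the introduction is LP$_6$. We note two variants of the
construction.

First, keep only the core and the four blocks of one scale $N_j$, with $a = 1/8$.
For any prescribed $k$, a suitable choice of $j$ gives an LP with $15$ variables
for which $\lambda^k$ is not an $\ell_\infty$ $\epsilon_1$-certificate. So there
is no uniform rate for the \emph{last} difference, even in fixed dimension, in
agreement with the remark in \cite{od}.

Second, the problem can be equilibrated. Every row of $A$ already has norm
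$1/\sqrt2$. By the Schur-Horn theorem, an orthogonal change of the three variables
in each block gives every column the norm $\sqrt{2/3}$. This leaves the $y$
iterates unchanged and alters $\|A^\top y\|_\infty$ by a factor of at most
$\sqrt3$.

\subsection{The embedding on the same problem}
The direct iteration applies $q$ with full weight at every step. On LP$_L$ the
embedding applies it with a total weight of at most two over the whole run, so
the slow oscillations never build up.

\begin{theorem}
\label{t-embed}
Apply \eqref{e-embed} to LP$_L$ from $(\mu^0,\eta^0) = (0,1)$. For every integer
$B \geq 1$, one of $z^1,\ldots,z^{B^3}$ is an $\ell_\infty$
$\epsilon$-certificate with $\epsilon = 14/(B\sqrt L)$. In particular, the
tolerance $\epsilon_L/\sqrt2$ is met within $(4\cdot 10^5)^3$ iterations for
every $L$.
\end{theorem}
\begin{proof}
Let $t_k = \tilde\tau^1 + \cdots + \tilde\tau^k$, with $t_0 = 0$. Since
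$J\lambda^\star = \lambda^\star$, induction shows that the core part of $\mu^k$ is
$t_k\lambda^\star/2$ and that the core part of $z^{k+1}$ is
$(t_k + 2\tilde\tau^{k+1})\lambda^\star/2$. By \eqref{e-facts} we have
$t_k \leq 2$ for all $k$, and $\tilde\tau^1 \geq 16/21$.

We use a subscript $i$ for the part of a vector or matrix that belongs to one of
the other $4L$ blocks. From \eqref{e-lip} and \eqref{e-embed},
\[
\|\mu_i^k\| \leq a t_k \leq 2a, \qquad
\|z_i^{k+1}\| \leq a(t_k + 2\tilde\tau^{k+1}).
\]
Therefore, for all $k \geq 0$,
\begin{equation}
\label{e-objective}
-q^\top z^{k+1} \geq (1/4 - 4La^2)(t_k + 2\tilde\tau^{k+1})
\geq (3/16)\,\tilde\tau^1 \geq 1/8.
\end{equation}

Divide $1,\ldots,B^3$ into $B$ intervals of length $B^2$. On one of them, say
$p+1,\ldots,p+B^2$, the scalars $\tilde\tau^k$ sum to at most $2/B$. Fix a block
$i$, and let $\zeta^0 = \mu_i^p$ and $\zeta^{j+1} = \Tc_0(\zeta^j)$, where $\Tc_0$
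is the map of that block. By \eqref{e-lip} and nonexpansiveness,
\[
\|\mu_i^{p+j} - \zeta^j\| \leq 2a/B, \qquad 0 \leq j \leq B^2.
\]
Applying \eqref{e-firm} with $w' = 0$ and summing gives
$\sum_j \|\zeta^{j+1} - \zeta^j\|^2 \leq \|\zeta^0\|^2 \leq 4a^2$. The terms are
nonincreasing, so $\|\zeta^{B^2} - \zeta^{B^2-1}\| \leq 2a/B$. At the index
$k = p+B^2$, which is the same for all blocks, we thus have
$\|\mu_i^k - \mu_i^{k-1}\| \leq 6a/B$. Now \eqref{e-v}, with $\tilde\tau^k q_i$ in
place of $q$, gives
\[
\dist(M_i z_i^k, \Cc_i^*) \leq a\tilde\tau^k + 2\|\mu_i^k - \mu_i^{k-1}\|
\leq 14a/B.
\]
The core part of $Mz^k$ is zero and $S = 0$, so the $\ell_\infty$ residual of
$z^k$ is at most $14a/B$. By \eqref{e-objective}, $z^k$ meets the tolerance
$112a/B = 14/(B\sqrt L)$. The last claim is the case $B = 4\cdot 10^5$.
\end{proof}

\section{A matching upper bound}
\label{s-upper}
We now show that no choice of cone or monotone matrix can delay the difference
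test by more than a double exponential in $(\gamma\epsilon)^{-2}$. We do not
compare the steps $g^k$ with their limit. We compare them with their average so
far, which after multiplication by $J$ always has a small residual.

\subsection{The variance of the steps}
The following lemma applies to any firmly nonexpansive iteration. It says that if
the first $N^2$ steps are far from their average, then the step length must drop
between iterations $N$ and $N^6$.

\begin{lemma}
\label{l-variance}
Let $\Tc$ be firmly nonexpansive, let $w^{k+1} = \Tc(w^k)$,
$g^k = w^{k+1} - w^k$, and $\delta_k = \|g^k\|$, and suppose that
$\delta_0 \leq 1$. For an integer $N \geq 1$ put
\[
h = N^2, \qquad \bar g = \frac{w^h - w^0}{h}, \qquad
V = \frac1h\sum_{k=0}^{h-1}\|g^k - \bar g\|^2.
\]
Then
\[
\|\bar g\|^2 \geq \delta_{N^6}^2 - 2/N, \qquad
V \leq \delta_N^2 - \delta_{N^6}^2 + 3/N.
\]
\end{lemma}
\begin{proof}
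Firm nonexpansiveness gives
$\delta_{k+1}^2 + \|g^{k+1} - g^k\|^2 \leq \delta_k^2$, so
$\sum_k \|g^{k+1} - g^k\|^2 \leq 1$. Divide $0,\ldots,h^3-1$ into $h^2$ intervals
of length $h$. One of them, say $p,\ldots,p+h-1$, contributes at most $1/h^2$ to
this sum. By the Cauchy-Schwarz inequality,
$\|g^k - g^p\| \leq \sqrt{h/h^2} = 1/N$ for all $k$ in that interval. The $p$-fold
composition of $\Tc$ is nonexpansive and maps $w^0$ to $w^p$ and $w^h$ to
$w^{p+h}$. Hence
\[
\|\bar g\| \geq \frac{\|w^{p+h} - w^p\|}{h} \geq \delta_p - \frac1N
\geq \delta_{N^6} - \frac1N.
\]
Both $\|\bar g\|$ and $\delta_{N^6}$ are at most one, so the first claim follows.
For the second, write $V = h^{-1}\sum_{k<h}\delta_k^2 - \|\bar g\|^2$. Bounding
the first $N$ terms of the sum by one and the others by $\delta_N^2$ gives
$V \leq 1/N + \delta_N^2 - \|\bar g\|^2$.
\end{proof}

\subsection{From steps to certificates}
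We return to iteration \eqref{e-dr} and collect some estimates.

\begin{lemma}
\label{l-basic}
For a normalized monotone LCP with margin at least $\gamma$, and for all
$k \geq 0$,
\begin{gather}
-q^\top\tilde u^{k+1} = (\tilde u^{k+1})^\top S\tilde u^{k+1}
+ (w^{k+1})^\top g^k, \label{e-energy}\\
(w^{k+1})^\top g^k \geq \big(\|w^{k+1}\|^2 - \|w^k\|^2\big)/2, \label{e-tele}\\
\res(\tilde u^{k+1})^2 \leq
\max\{4,\ (\tilde u^{k+1})^\top S\tilde u^{k+1}\} \leq \max\{4,\ 2k+2\},
\label{e-res}\\
\delta_k \geq \gamma/\sqrt2, \qquad \|w^k\| \geq k\gamma/\sqrt2. \label{e-speed}
\end{gather}
\end{lemma}
\begin{proof}
We have $u^{k+1} = \tilde u^{k+1} + g^k$ and
$v^{k+1} = w^k - \tilde u^{k+1} + g^k$. Their orthogonality reads
\[
0 = (\tilde u^{k+1})^\top(w^k - \tilde u^{k+1}) + (w^k + g^k)^\top g^k,
\]
which is \eqref{e-energy} because $w^k - \tilde u^{k+1} = M\tilde u^{k+1} + q$.
The two sides of \eqref{e-tele} differ by $\delta_k^2/2$.

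By \eqref{e-v}, $\dist(M\tilde u^{k+1},\Cc^*) \leq \|q + g^k\| \leq 2$. Since
$0 \preceq S \preceq I$, we have $\|Sz\|^2 \leq z^\top Sz$ for all $z$. This
proves the first inequality in \eqref{e-res}. The second follows from
\eqref{e-energy}, since $\tilde u^{k+1}$ and $w^{k+1}$ have norm at most $k+1$.

Finally, let $\lambda^\star$ satisfy \eqref{e-margin}, so that
$M^\top\lambda^\star = -M\lambda^\star$. Taking the inner product of \eqref{e-v}
with $\lambda^\star$ gives
\[
(\lambda^\star + M\lambda^\star)^\top g^k
= (\lambda^\star)^\top v^{k+1} + (M\lambda^\star)^\top u^{k+1}
- q^\top\lambda^\star \geq \gamma.
\]
As $\lambda^\star \perp M\lambda^\star$, we have
$\|\lambda^\star + M\lambda^\star\| \leq \sqrt2$. This gives the first bound in
\eqref{e-speed}, and summing over the steps gives the second.
\end{proof}

Next we show that a small variance forces one of the differences to be a good
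certificate.

\begin{lemma}
\label{l-good}
Consider a normalized, strongly infeasible monotone LCP. Let $N \geq 4$ be even,
let $V$ be as in Lemma~\ref{l-variance}, and put $\sigma = \sqrt V + 1/N$. Then
there is a $k \leq N^2$ such that
\[
\res(\lambda^k) \leq 3\sigma, \qquad
-q^\top\lambda^k \geq \delta_{N^6}^2 - 4\sigma.
\]
\end{lemma}
\begin{proof}
Let $h = N^2$ and $\bar\lambda = J\bar g$. Since $w^0 = 0$,
\[
h\bar\lambda = \tilde u^{h+1} + Jq = u^{h+1} - g^h + Jq.
\]
Hence $\dist(\bar\lambda,\Cc) \leq 2/h$, and by \eqref{e-res},
\begin{equation}
\label{e-resbar}
\res(\bar\lambda) \leq \big(\sqrt{2h+2} + 1\big)/h \leq 2/N.
\end{equation}

To bound $q^\top\bar\lambda$, we sum \eqref{e-energy} and \eqref{e-tele} over the
first $h$ steps. This gives
\[
-q^\top J\sum_{i=0}^{h-1}(w^i - q) \geq \|w^h\|^2/2 = h^2\|\bar g\|^2/2.
\]
For $i \leq h$ we have
$\|w^i - i\bar g\| \leq \sum_{j<h}\|g^j - \bar g\| \leq h\sqrt V$. Since
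$\sum_{i<h} i = h^2/2 - h/2$, the sum $\sum_{i<h}(w^i - q)$ is within
$h^2\sqrt V + 3h/2$ of $(h^2/2)\bar g$. With Lemma~\ref{l-variance} we obtain
\begin{equation}
\label{e-objbar}
-q^\top\bar\lambda \geq \|\bar g\|^2 - 2\sqrt V - 3/h
\geq \delta_{N^6}^2 - 2/N - 2\sqrt V - 3/h.
\end{equation}

It remains to find a difference close to $\bar\lambda$. For $k \geq 2$ we have
$u^k = \tilde u^k + g^{k-1}$ and $\tilde u^k - \tilde u^{k-1} = Jg^{k-2}$, so
\[
u^k - u^{k-1} - \bar\lambda = (g^{k-1} - \bar g) - (I-J)(g^{k-2} - \bar g).
\]
Averaging over $k = 2,4,\ldots,h$ shows that
$\|g^{k-1} - \bar g\|^2 + \|g^{k-2} - \bar g\|^2 \leq 2V$ for one such $k$. For
this $k$ we get $\|u^k - u^{k-1} - \bar\lambda\| \leq 2\sqrt V$, and therefore
\[
\|\lambda^k - \bar\lambda\| \leq \|\lambda^k - \Pi_\Cc(\bar\lambda)\|
+ \dist(\bar\lambda,\Cc) \leq 2\sqrt V + 2/h.
\]
Combining this with \eqref{e-resbar} and \eqref{e-objbar}, and using
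$2/h \leq 1/N$ and $5/h \leq 2/N$, proves the lemma.
\end{proof}

\subsection{Final bound}
By the last lemma, the test can fail for $N^2$ iterations only if the variance is
large. By Lemma~\ref{l-variance} this costs a definite amount of step length, and
by \eqref{e-speed} only a limited amount can be lost.

\begin{theorem}
\label{t-upper}
Apply \eqref{e-dr} to a normalized monotone LCP with margin at least $\gamma$, and
let $0 < \epsilon \leq 1$. Then $\lambda^k$ is an $\epsilon$-certificate for some
\[
k \leq 2^{2^{1100/(\gamma\epsilon)^2}}.
\]
\end{theorem}
\begin{proof}
Let $X = (\gamma\epsilon)^{-2} \geq 1$ and $r = \lceil 394X\rceil$. Define the
even integers $n_0 = 2\lceil 1372X^2\rceil$ and $n_{j+1} = n_j^6$, and put
$s_j = \delta_{n_j}^2$. By \eqref{e-speed}, $\gamma^2/2 \leq s_j \leq 1$.

Suppose that no $\lambda^k$ with $k \leq n_r$ is an $\epsilon$-certificate. Fix
$j < r$ and apply Lemma~\ref{l-good} with $N = n_j$. If we had
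$\sigma \leq \epsilon s_{j+1}/7$, the lemma would give a $k \leq n_r$ with
$-q^\top\lambda^k \geq 3s_{j+1}/7$ and
$\res(\lambda^k) \leq 3\epsilon s_{j+1}/7$, which we have excluded. So by
Lemma~\ref{l-variance},
\[
\frac{\epsilon^2 s_{j+1}^2}{49} < \sigma^2 \leq 2V + \frac{2}{n_j^2}
\leq 2(s_j - s_{j+1}) + \frac{7}{n_j}.
\]
The choice of $n_0$ ensures that
$7/n_j \leq \epsilon^2\gamma^4/392 \leq \epsilon^2 s_{j+1}^2/98$. It follows that
$s_j > s_{j+1}(1 + \epsilon^2 s_{j+1}/196)$, and hence
\[
\frac{1}{s_{j+1}} - \frac{1}{s_j} > \frac{\epsilon^2}{196 + \epsilon^2 s_{j+1}}
\geq \frac{\epsilon^2}{197}.
\]
Summing over $j < r$ gives $1/s_r > r\epsilon^2/197 \geq 2/\gamma^2$, which
contradicts $s_r \geq \gamma^2/2$.

The test therefore stops by iteration $n_r = n_0^{6^r}$. Since $r \leq 395X$ and
$n_0 \leq 2^{12}X^2$,
\[
\log_2\log_2 n_r = r\log_2 6 + \log_2\log_2 n_0 \leq 1022X + 5X \leq 1100X.
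\]
\end{proof}

Theorems \ref{t-lower} and \ref{t-upper} together prove \eqref{e-main}. They also
settle the worst case of the iteration ratio that was measured in
\cite[\S 7.1]{od}.

\begin{corollary}
\label{c-ratio}
For a normalized monotone LCP with margin at least $1/2$, divide the number of
iterations that the difference test needs to find an $\ell_\infty$
$\epsilon$-certificate by the number that \eqref{e-embed} needs. As
$\epsilon \rightarrow 0$, the supremum of this ratio over all such problems is
$\exp(\exp(\Theta(\epsilon^{-2})))$. The same holds for the supremum over LPs.
\end{corollary}
\begin{proof}
The embedding needs at least one iteration, so Theorem~\ref{t-upper} gives the
upper bound. For the lower bound take
$L = \lfloor(2\cdot 10^4\,\epsilon)^{-2}\rfloor \geq 1$, so that
$\epsilon_L/\sqrt2 \leq \epsilon \leq \epsilon_L$. By Theorems \ref{t-lower} and
\ref{t-embed}, the ratio on LP$_L$ is at least $2^{2^{L+1}}/(4\cdot 10^5)^3$.
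\end{proof}

\section{Testing the iterate itself}
Corollary~\ref{c-ratio} compares the embedding with one particular use of the
diverging sequence. Applegate et al.\ \cite{adll} recommend testing the normalized
iterates as well, on the basis of rates with problem-dependent constants.
Lemma~\ref{l-basic} supports that advice with a uniform bound, in which both
exponentials of \eqref{e-main} disappear. Our test is invariant under positive
scaling of the candidate, so we can test $u^k$ directly.

\begin{proposition}
\label{p-iterate}
Under the assumptions of Theorem~\ref{t-upper}, $u^k$ is an
$\epsilon$-certificate for some $k \leq \lceil 16/(\gamma\epsilon)^2\rceil$. If
$M$ is skew-symmetric, this holds for some
$k \leq \lceil 16/(\gamma^2\epsilon)\rceil$.
\end{proposition}
\begin{proof}
Let $h$ be the stated bound. By \eqref{e-tele} and \eqref{e-speed},
\[
\sum_{k=1}^{h}(w^k)^\top g^{k-1} \geq \|w^h\|^2/2 \geq h^2\gamma^2/4,
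\]
so $(w^k)^\top g^{k-1} \geq h\gamma^2/4$ for some $k \leq h$. Put
$\rho = -q^\top\tilde u^k$. By \eqref{e-energy}, $\rho \geq h\gamma^2/4 \geq 4$
and $\rho \geq (\tilde u^k)^\top S\tilde u^k$. The point $u^k \in \Cc$ is within
distance one of $\tilde u^k$, so $-q^\top u^k \geq \rho - 1$, and \eqref{e-res}
gives $\res(u^k) \leq \sqrt\rho + 1$. Since $\rho \geq 4/\epsilon^2$, the quotient
is at most $1/(\sqrt\rho - 1) \leq \epsilon$. In the skew-symmetric case
$\res(u^k) \leq 3$ and $\rho \geq 4/\epsilon$, so the quotient is at most
$3/(\rho-1) \leq \epsilon$.
\end{proof}

\section{Conclusion}
We determined the worst-case stopping time of the successive difference test for
plain DR splitting on normalized, strongly infeasible monotone LCPs, up to a
constant factor in the top exponent. It is doubly exponential in
$(\gamma\epsilon)^{-2}$, and LPs already attain this order. On the hard LPs with
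margin at least $1/2$, the homogeneous embedding meets the same $\ell_\infty$
tolerance in a bounded number of iterations, so its advantage over differences is
as large as the upper bound allows. A solver that does not use the embedding can
avoid this worst case by also testing its current iterate. We do not know whether
the lower bound persists under the adaptive step-size rules used in practice.

\end{document}
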